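\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}

\begin{document}
\title{Asymptotic errors beyond rotationally invariant matrices:\\ a free convolution of monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strongly convex problems, and more generally strongly monotone inclusions, built from independent Haar orthogonal matrices of size $N$ and from deterministic ingredients. The same matrix may occur several times, the unknown may be matrix-valued, and the nonlinearities need not be separable, differentiable or gradients. We prove that the solution, whose squared norm is of order $N$, lies within squared distance $O(\log^3N)$ of an explicit function of a Gaussian vector. The parameters of this function obey finite-dimensional equations, which always have a solution and determine the law uniquely. As a first consequence, Voiculescu's R-transform extends to nonlinear monotone operators and remains additive under independent rotations. The replica formula of Gerbelot, Abbara and Krzakala is the case of one symmetric linear summand. As a second consequence, we obtain the exact error of penalized regression for every data matrix that is a noncommutative polynomial in Haar and deterministic matrices. The proof constructs the Haar matrices from the increments of a Gaussian martingale.
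\end{abstract}

\section{Introduction}

Exact formulas for the error of a convex estimator are available for only a few families of data matrices. The basic problem is
\begin{equation}\label{regression}
x^*=\argmin_{x\in\R^N}\ \frac12\norm{y-Fx}^2+f(x),\qquad y=Fx_0+w,
\end{equation}
where $F\in\R^{M\times N}$, the penalty $f$ is convex and $w$ is Gaussian white noise of variance $\Delta_0$. Gerbelot, Abbara and Krzakala \cite{GAK20} studied it for separable $f$ and rotationally invariant $F$. According to their formula, $x^*$ behaves like $\prox_{f/r}(x_0+\sqrt s\,g/r)$, where $g$ is standard Gaussian and
\begin{equation}\label{gak}
r=\cR_C(-V),\qquad s=(Q-\Delta_0V)\,\cR_C'(-V)+\Delta_0\,\cR_C(-V).
\end{equation}
Here $\cR_C$ is the R-transform of $C=F^TF$, $Q$ is the mean squared error and $V$ is a susceptibility. Their argument goes through an oracle version of vector approximate message-passing (VAMP), which they analyze as a splitting method for monotone operators.

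An object of free probability thus governs a nonlinear problem. For linear problems, free probability does much more than treat one invariant matrix: it handles sums, products and arbitrary polynomials in Haar and deterministic matrices \cite{Voi91,BMS17}. We show that this calculus has a nonlinear counterpart, in which matrices are replaced by monotone operators. The model problem is the inclusion
\begin{equation}\label{inclusion}
0\in A_0(x)+\sum_{j=1}^mO_j^TA_j(O_jx),\qquad x\in\R^{N\times k},
\end{equation}
where the $A_j$ are monotone and the $O_j$ are independent Haar orthogonal matrices. Problem \eqref{regression} is the case $m=k=1$, with $A_0$ a subdifferential and $A_1$ affine and symmetric.

\subsection{Main contributions}
\begin{itemize}
\item We define the R-transform of a nonlinear operator and prove that \eqref{inclusion} is described by the sum of the transforms of $A_1,\dots,A_m$ (Theorem \ref{thm:sum}). No objective function is needed, so the result covers variational inequalities and monotone games.
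\item We prove a general statement for the fixed point of any contraction composed with any finite family of Haar matrices and their transposes (Theorem \ref{thm:main}). It includes existence and uniqueness for the self-consistent equations, with no non-degeneracy assumption. The error bound holds at finite size, and its dependence on $N$ and $k$ is optimal up to a logarithmic factor.
\item We deduce the law of the penalized estimator for any strongly convex penalty, any smooth convex loss and any data matrix that is a polynomial in Haar and deterministic matrices (Theorem \ref{thm:poly}). Such matrices are in general neither Gaussian nor rotationally invariant.
\end{itemize}

\subsection{Related works}

\paragraph{Rotationally invariant designs ---}
The Gaussian case of \eqref{regression} goes back to \cite{BM12}. In \cite{GAK20} the law of $x^*$ is obtained under a large ridge penalty, and the error formula is extended by analytic continuation; generalized linear models are treated in \cite{GAK23}. Li and Sur \cite{LS23} and Tan, Yang and Rush \cite{TYR26} proved the characterization for every positive ridge. These results are asymptotic and concern separable penalties and one invariant matrix. Row-separable non-convex problems are studied with VAMP in \cite{LAP26}. Concatenations of orthogonal matrices, which are not invariant, were analyzed with the replica method in \cite{KVC12,VKC16}.

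\paragraph{Gaussian methods ---}
The convex Gaussian min-max theorem \cite{TOH15} allows non-separable penalties and gives finite-size bounds \cite{CMW23}. It was adapted to matrices with orthonormal rows in \cite{TH15}. For Gaussian data, matrix-valued unknowns are covered by the Kac--Rice method of \cite{AMS25} and by the recent min-max theorem of \cite{Mat27}. These methods start from an objective function. Equilibria of Lotka--Volterra systems, which are complementarity problems, were described by message-passing for symmetric and elliptic Gaussian interactions \cite{AHMN24,GHN24}.

\paragraph{Message-passing and free probability ---}
State evolution for a fixed number of iterations is known for VAMP \cite{RSF19}, for its non-separable and multi-layer matrix versions \cite{FPR18,PSR20}, and for Gaussian matrices placed on a graph \cite{GB23}. Our proof borrows several ideas from this literature. The orthogonality condition in Definition \ref{def:balanced} is the divergence-free condition of \cite{MP17}. Revealing a random matrix along adaptive queries comes from \cite{Bol14}, and from \cite{RSF19,Lu21} for Haar matrices. Reeves \cite{Ree25} uses explicit couplings for iterations with a Gaussian matrix. Two-copy contraction arguments appear in \cite{Bol14,BM12,LS23}, and message-passing with orthogonal increments in \cite{Mon19}. Our equations are a nonlinear form of the operator-valued subordination equations of \cite{BMS17}.

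\section{Main Results}

We write $\norm{\cdot}$ for the Frobenius norm. Matrices of size $k\times k$ act on the right, and $A+r$ denotes $x\mapsto A(x)+xr$. An operator $A$ is $\lambda$-strongly monotone if $\langle x-x',u-u'\rangle\ge\lambda\norm{x-x'}^2$ for $u\in A(x)$ and $u'\in A(x')$, and monotone if this holds with $\lambda=0$.

The noise is a standard Gaussian vector $\omega$, independent of the Haar matrices. A \emph{Gaussian matrix} $\xi\sim\cN(\Sigma)$ has independent centered Gaussian rows of covariance $\Sigma$, possibly singular, and is independent of $\omega$. In a coupling, both sides use the same $\omega$.

\subsection{Main theorems}

\begin{definition}\label{def:R}
Let $A$ be a Lipschitz map of $\R^{N\times k}$, which may depend on $\omega$. For $k\times k$ matrices $V,Q,r,s$, we write $(r,s)\in\cR_A(V,Q)$ if there are a Gaussian matrix $\xi$ and a Lipschitz function $x$ of $(\xi,\omega)$ such that $e=A(x)-xr$ satisfies
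\begin{equation}\label{Rdef}
x+eV=\xi,\qquad \E\,\xi^Te=0,\qquad \E\,e^Te=Ns,\qquad \E\,x^Tx=NQ.
\end{equation}
We call $\cR_A$ the R-transform of $A$, and $x$ a witness.
\end{definition}

The first equation says that $x$ is a resolvent of $A$ evaluated at $\xi$, whose covariance is necessarily $Q-V^TsV$. The next theorem shows that a randomly rotated copy of $A$ acts like the linear map $x\mapsto xr$ plus a Gaussian force of covariance $s$.

\begin{theorem}\label{thm:sum}
Let $A_0$ be maximal and $\lambda$-strongly monotone on $\R^{N\times k}$, and let $A_1,\dots,A_m$ be monotone and $\beta$-Lipschitz, with $\beta\ge\lambda>0$. Each $A_j$, $0\le j\le m$, may contain an additive noise term $B_j\omega$, where $B_j$ is linear and $\op{B_j}\le\ell$. Consider the equations
\begin{subequations}\label{sumeq}
\begin{gather}
(r,s)=\sum_{j=1}^m(r_j,s_j),\qquad (r_j,s_j)\in\cR_{A_j}(V,Q),\qquad r+r^T\succ-2\lambda I,\\
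x=(A_0+r)^{-1}(\zeta),\quad \zeta\sim\cN(s),\qquad \E\,\zeta^Tx=NsV,\qquad \E\,x^Tx=NQ.
\end{gather}
\end{subequations}
Let $x_1,\dots,x_m$ be the witnesses, built from Gaussian matrices independent of each other and of $\zeta$. Then \eqref{sumeq} has a solution, and all solutions give the same law of $(x,x_1,\dots,x_m,\omega)$. This law can be coupled with the solution $x^*$ of \eqref{inclusion} so that
\begin{equation}\label{sumbound}
\E\norm{x^*-x}^2+\sum_{j=1}^m\E\norm{O_jx^*-x_j}^2\le C\,k^2\rho^2\log^3(2N).
\end{equation}
Here $C$ is bounded by a universal polynomial in $m$ and $\beta/\lambda$, and
\[
\rho^2=\frac{\ell^2}{\lambda^2}+\frac1N\E\Big[\norm{A_0^{-1}(0)}^2+\frac1{\lambda^2}\sum_{j=1}^m\norm{A_j(0)}^2\Big].
\]
\end{theorem}

In the usual scaling $k$ and $\rho$ are bounded while $\norm{x^*}^2$ is of order $N$. The relative error is then $O(N^{-1/2}\log^{3/2}N)$.

Theorem \ref{thm:sum} follows from a statement in which the Haar matrices are connected in an arbitrary way. Let $O_1,\dots,O_m$ be independent Haar orthogonal matrices of sizes $N_1,\dots,N_m$, and put $O_{-j}=O_j^T$ and $N_{-j}=N_j$. The index $p$ will range over $\{\pm1,\dots,\pm m\}$. Define
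\[
\cH=\bigoplus_p\R^{N_p\times k},\qquad (Sv)_{-p}=O_pv_p .
\]
Then $S$ is an orthogonal involution of $\cH$. Given a contraction $\Phi$ of $\cH$, we study the unique solution of
\begin{equation}\label{fixedpoint}
z^*=S\,\Phi(z^*).
\end{equation}
Each $O_p$ acts on $k$ columns, and $\Phi$ may mix all rows, columns and indices $p$. This is how one matrix can be used several times. For a family $c=(c_p)$ of $k\times k$ matrices we write $vc=(v_pc_p)_p$ and $\bar c_p=c_{-p}$.

\begin{definition}\label{def:balanced}
A Gaussian array $\xi\sim\cN(\Sigma)$ is a family of independent Gaussian matrices $\xi_p\sim\cN(\Sigma_p)$ with $N_p$ rows. If $\eta$ is an $\cH$-valued Lipschitz function of $(\xi,\omega)$, the pair $(\xi,\eta)$ is balanced when, for all $p$,
\begin{equation}\label{balanced}
\E\,\xi_p^T\eta_p=0,\qquad \E\,\eta_p^T\eta_p=N_p\Sigma_{-p}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
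Let $\Phi:\cH\to\cH$ be $\theta$-Lipschitz with $0<\theta<1$. It may also depend on $\omega$ in an $\ell$-Lipschitz way.
\begin{enumerate}
\item[(i)] There are matrices $c_p$ with $\op{c_p}\le\theta$ and a balanced pair $(\xi,\eta)$ such that
\begin{equation}\label{state}
\eta+\xi\bar c=\Phi(z),\qquad z=\xi+\eta c .
\end{equation}
\item[(ii)] All balanced solutions of \eqref{state}, whatever the norms of the $c_p$, have the same covariances $\Sigma_p$, the same products $\Sigma_{-p}c_p$ and the same law of $(z,\omega)$. They satisfy
\[
\sum_pN_p\tr\Sigma_p\le\E\norm z^2\le\frac{\E\norm{\Phi(0)}^2}{(1-\theta)^2}.
\]
\item[(iii)] Let $\sigma^2=\ell^2+\max_p\op{\Sigma_p}$ and $N=\max_pN_p$. There is a coupling with \eqref{fixedpoint} such that, for a universal constant $C$,
\begin{equation}\label{mainbound}
\E\norm{z^*-z}^2\le C\,\frac{m\,k^2\sigma^2}{(1-\theta)^7}\,\log^3\Big(2+\frac Nk\Big).
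\end{equation}
\end{enumerate}
\end{theorem}

For $\op{c_p}\le\theta$, equation \eqref{state} determines $\eta$ from $(\xi,\omega)$ without any random matrix. So \eqref{balanced} is a deterministic system for the $4m$ matrices $c_p,\Sigma_p$ of size $k\times k$. When $\E\norm z^2$ is of order $Nk\sigma^2$, the relative error tends to zero for every $k=o(N)$.

The factor $k^2\sigma^2$ cannot be improved. Take $m=1$ and $\Phi$ constant, with $\Phi_1^T\Phi_1=NI$ and $\Phi_{-1}=0$. All singular values of $z^*_{-1}$ then equal $\sqrt N$, while $z_{-1}$ is a standard Gaussian matrix, whose singular values $s_i$ have $\sum_i(s_i-\sqrt N)^2$ of order $k^2$.

\subsection{Applications}\label{sec:applications}

\paragraph{Regression with polynomial designs ---}
Call $F$ a polynomial design if
\begin{equation}\label{design}
F=D_dU_dD_{d-1}\cdots D_1U_1D_0,
\end{equation}
where the $D_l$ are deterministic with $\op{D_l}\le1$, and each $U_l$ is block diagonal with blocks chosen among the $O_p$ and identity matrices. Up to a scalar factor, every sum of products of Haar matrices, their transposes and deterministic matrices has this form: pad the products with identities and stack them. Examples are a deterministic matrix plus an invariant one, products of invariant and deterministic matrices, and concatenated or spatially coupled orthogonal blocks. Gaussian matrices enter by conditioning on their singular values.

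Let $x_0\in\R^{N\times q}$ be deterministic, $w=\sqrt{\Delta_0}\,\omega$ and $y=Fx_0+w$. Let $x^*$ minimize $\cL(y-Fx)+f(x)$. We assume that $\cL$ is convex with $\beta$-Lipschitz gradient, and that $f$ is proper, closed and $\lambda$-strongly convex, with $\beta\ge\lambda>0$. Then $x^*$ is the fixed point of a proximal gradient step, which we write as a forward and a backward pass:
\begin{equation}\label{passes}
\begin{aligned}
&a_0=x-x_0,\qquad a_l=U_lD_{l-1}a_{l-1},\qquad b_l=U_l^Tu_l\qquad(1\le l\le d),\\
&u_d=a_d+\beta^{-1}D_d^T\nabla\cL(w-D_da_d),\qquad u_l=(I-D_l^TD_l)a_l+D_l^Tb_{l+1}\quad(0\le l<d),\\
&x=\prox_{f/\beta}(x_0+u_0).
\end{aligned}
\end{equation}
Let $n$ be the number of Haar blocks in \eqref{design}. Collect all vectors to which $O_p$ is applied in \eqref{passes} as the columns of a matrix $v_p$, padded with zeros to $k=nq$ columns. The \emph{Gaussian system} is obtained from \eqref{passes} by the substitution
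\begin{equation}\label{substitution}
O_pv_p\ \longrightarrow\ \xi_{-p}+\eta_{-p}c_{-p},\qquad\text{where }\eta_p=v_p-\xi_pc_{-p}\text{ and }\xi\sim\cN(\Sigma).
\end{equation}

\begin{theorem}\label{thm:poly}
There are $c$ and $\Sigma$ such that the Gaussian system has a unique solution and $(\xi,\eta)$ is balanced. The law of its component $x$ does not depend on their choice, and there is a coupling with
\[
\E\norm{x^*-x}^2\le C\Big(\Delta_0+\frac{\norm{x_0-\argmin f}^2+\beta^{-2}\E\norm{\nabla\cL(w)}^2}{\min_pN_p}\Big)\log^3\big(2\max_pN_p\big),
\]
where $C$ is bounded by a universal polynomial in $d,n,q$ and $\beta/\lambda$. For the square loss $\cL=\frac\beta2\norm\cdot^2$, the Gaussian system reduces to
\begin{equation}\label{fixeddesign}
h\in\partial f(x)+K(x-x_0),
\end{equation}
where $K$ is a deterministic linear map with $K+K^T\succ-2\lambda I$ and $h$ is a centered Gaussian vector.
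\end{theorem}

The remaining examples use Theorem \ref{thm:sum} with $k=1$. The computations are in appendix \ref{app:examples}.

\paragraph{Relation with Voiculescu's transform ---}
For $a,\tau>0$ put $x=(A+a)^{-1}(\sqrt\tau g)$ and
\[
\mathcal G_A(a,\tau)=\Big(\frac{\E\langle g,x\rangle}{N\sqrt\tau},\ \frac{\E\norm x^2}N\Big).
\]
For a matrix $A$, the first component is the Stieltjes transform at $-a$. If $\mathcal G_A(a,\tau)=(V,Q)$ with $V>0$, then $(1/V-a,\ Q/V^2-\tau)\in\cR_A(V,Q)$. This is the formula $\mathcal G_0^{-1}-\mathcal G_A^{-1}$ that defines the classical R-transform, with one more variable.

\paragraph{Linear operators, symmetric or not ---}
Let $A(x)=Cx-b$, where $C+C^T\succeq0$ and $b$ is a noise term. For $V>0$, suppose that $r$ solves $\tr W=N$, where $W=(I+V(C-r))^{-1}$. For symmetric $C$ this is the equation defining $r=\cR_C(-V)$. Put $\mu=\norm W^2/N$ and
\begin{equation}\label{linear}
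s=\frac Q{V^2}\Big(1-\frac1\mu\Big)+\frac{\E\norm{Wb}^2}{N\mu}.
\end{equation}
Then $(r,s)\in\cR_A(V,Q)$ whenever $Q\ge V^2s$.

For problem \eqref{regression} with $F=UDO_1$, take $A_0=\partial f(x_0+\cdot)$, $C=D^TD$ and $b=D^TU^Tw$. Then \eqref{linear} becomes \eqref{gak}. Every solution of the equations of \cite{GAK20} therefore describes $x^*$ with the accuracy \eqref{sumbound}, for any strongly convex penalty, separable or not.

For non-symmetric $C$, consider the complementarity problem
\[
x\ge0,\qquad u=(\lambda+O_1^TCO_1)x-h\ge0,\qquad \langle x,u\rangle=0,
\]
with $h$ deterministic. It defines the stable equilibrium of a Lotka--Volterra system. Its solution is described by $(h+\sqrt s\,g)_+/(\lambda+r)$, with $b=0$ in \eqref{linear}. Through $\mu$, the answer depends on the non-normality of $C$ as well as on its eigenvalues.

\paragraph{Concatenated orthogonal matrices ---}
Let $F=[O_1^T\ \cdots\ O_m^T]$ with blocks of size $M$, as in \cite{KVC12,VKC16}. Let $\Delta_0>0$, and let $f$ be a sum of strongly convex functions $f_j$ of the blocks of $x$. Here the summands in \eqref{inclusion} are nonlinear. The $j$-th block of $x^*$ is described by $\hat x_j=\prox_{\gamma_jf_j}(x_{0,j}+\sqrt{\tau_j}g)$, where
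\begin{equation}\label{concat}
\gamma_j=1+\sum_{i\ne j}\frac{\gamma_i\alpha_i}{1-\alpha_i},\qquad
\tau_j=\Delta_0+\sum_{i\ne j}\frac{\mathcal E_i-\alpha_i^2\tau_i}{(1-\alpha_i)^2},
\end{equation}
with $\alpha_j=\E\langle g,\hat x_j\rangle/(M\sqrt{\tau_j})$ and $\mathcal E_j=\E\norm{\hat x_j-x_{0,j}}^2/M$. These equations always have a solution.

\subsection{Sketch of Proof}

If a solution of \eqref{state} satisfied $S\eta=\xi$, then $z$ would equal $z^*$. It is therefore enough to construct Haar matrices for which $S\eta$ is close to $\xi$. The requirement is circular, since $\eta$ is a function of $\xi$. We break the circle in three steps.

(i) We split $\xi$ into independent Gaussian pieces $Z_1,Z_2,\dots$ and $\eta$ into the corresponding martingale increments $Y_0,Y_1,\dots$. The covariances are chosen so that $Y_n$ has the size of the \emph{next} piece $Z_{n+1}$. (ii) The contraction property shows that the pieces exhaust $\xi$ at a geometric rate. (iii) Since $Y_n$ is known before $Z_{n+1}$ is drawn, and is nearly orthogonal to the past, we can use $Z_{n+1}$ to sample the Haar matrices in the direction $Y_n$.

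The increments $Y_n$ are defined on the Gaussian side alone. An error made at one step thus never enters the later ones, and we can afford a number of steps that grows with $N$.

\section{From oracle-VAMP to a martingale}\label{sec:martingale}

From now on $L=1/(1-\theta)$, and $C$ is a universal constant that may change from line to line.

\paragraph{The oracle map ---}
Fix $c$ with $\op{c_p}\le\theta$. The map $\eta\mapsto\Phi(\xi+\eta c)-\xi\bar c$ is a $\theta^2$-contraction, so \eqref{state} defines $\eta$ as a function of $(\xi,\omega)$. The iteration $\xi\leftarrow S\eta$ is the analogue of oracle-VAMP. As in \cite{GAK20}, it need not be a contraction, and we will not run it.

\begin{lemma}\label{lem:oracle}
The increments of $\eta$ satisfy $\norm{\delta\eta}\le L(\norm{\delta\xi}+\ell\norm{\delta\omega})$. Moreover, for all $\xi$, $\omega$ and $S$,
\[
\norm{z^*-z}\le2L\norm{S\eta-\xi}.
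\]
\end{lemma}
\begin{proof}
Equation \eqref{state} gives $(1-\theta^2)\norm{\delta\eta}\le2\theta\norm{\delta\xi}+\ell\norm{\delta\omega}$, which implies the first claim. Since $S(\xi\bar c)=(S\xi)c$, we have $S\Phi(z)-z=(S\eta-\xi)+(S\xi-\eta)c$. Its norm is at most $2\norm{S\eta-\xi}$, because $S$ is an orthogonal involution. Finally $\norm{z^*-z}\le L\norm{S\Phi(z)-z}$, because $S\Phi$ is a $\theta$-contraction.
\end{proof}

\paragraph{Balanced pairs ---}
Two properties of a balanced pair will be used repeatedly.
\begin{enumerate}
\item[(P1)] The matrices $[\xi_p,\eta_p]$ and $[\eta_{-p},\xi_{-p}]$ have the same expected Gram matrix. This follows directly from \eqref{balanced}.
\item[(P2)] If the concatenation $[\xi,\xi']$ is a Gaussian array, then $\E\,\xi_p'^T\eta_p=0$. Indeed $\E[\xi_p'\mid\xi,\omega]$ is $\xi_p$ times a deterministic matrix.
\end{enumerate}

\begin{lemma}\label{lem:glue}
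Two balanced pairs can be coupled so that $([\xi,\xi'],[\eta,\eta'])$ is a balanced pair with $2k$ columns.
\end{lemma}
\begin{proof}
The families $X=(X_p)$ such that $\left(\begin{smallmatrix}\Sigma_p&X_p\\X_p^T&\Sigma_p'\end{smallmatrix}\right)\succeq0$ form a nonempty compact convex set. Let $[\xi,\xi']$ be the Gaussian array with these covariances, and put $\hat X_{-p}=\E\,\eta_p^T\eta_p'/N_p$. The expected Gram matrix of $[\eta_p,\eta_p']$ is positive semidefinite, with diagonal blocks $N_p\Sigma_{-p}$ and $N_p\Sigma'_{-p}$. So the continuous map $X\mapsto\hat X$ preserves the set, and it has a fixed point by Brouwer's theorem. There the second condition in \eqref{balanced} holds, and (P2) gives the first.
\end{proof}

\begin{lemma}\label{lem:exist}
Equation \eqref{state} has a balanced solution with $\op{c_p}\le\theta$ for all $p$.
\end{lemma}
\noindent\emph{Proof.} See appendix \ref{app:exist}.

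\paragraph{Revealing the Gaussian array gradually ---}
Fix the solution given by Lemma \ref{lem:exist}. For a family $t$ with $0\preceq t_p\preceq\Sigma_p$, write $\xi$ as the sum of $\xi^t\sim\cN(t)$ and an independent array of covariance $\Sigma-t$. Define
\[
\eta^t=\E[\eta\mid\xi^t,\omega],\qquad \phi(t)_{-p}=\frac1{N_p}\E\,(\eta^t_p)^T\eta^t_p .
\]
By the conditional Jensen inequality, $\phi$ is increasing for the positive semidefinite order. By \eqref{balanced}, $\phi(\Sigma)=\Sigma$. The sequence $t_0=0$, $t_{n+1}=\phi(t_n)$ is therefore increasing and bounded by $\Sigma$.

\begin{lemma}\label{lem:geometric}
The remainder $\varepsilon_n=\sum_pN_p\tr(\Sigma-t_n)_p$ satisfies $\varepsilon_n\le L\theta^{2n}\varepsilon_0$.
\end{lemma}
\begin{proof}
Take two copies of $\xi$ that share $\xi^{t_n}$ and $\omega$ and are otherwise independent. Let $\delta$ denote differences between the copies. Then
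\[
\E\,\delta\xi_p^T\delta\xi_p=2N_p(\Sigma-t_n)_p,\qquad \E\,\delta\eta_p^T\delta\eta_p=2N_p(\Sigma-t_{n+1})_{-p},
\]
and $\E\,\delta\xi_p^T\delta\eta_p=0$ by (P2). Put $\chi_n=\sum_pN_p\tr\big(c_{-p}^T(\Sigma-t_n)_pc_{-p}\big)$, so that $0\le\chi_n\le\theta^2\varepsilon_n$. Taking expectations in $\norm{\delta\eta+\delta\xi\,\bar c}^2\le\theta^2\norm{\delta\xi+\delta\eta\,c}^2$ gives $\varepsilon_{n+1}+\chi_n\le\theta^2(\varepsilon_n+\chi_{n+1})$. Hence
\[
\varepsilon_{n+1}-\theta^2\chi_{n+1}\le\theta^2\varepsilon_n-\chi_n\le\theta^2(\varepsilon_n-\theta^2\chi_n).
\]
By induction $(1-\theta^4)\varepsilon_n\le\varepsilon_n-\theta^2\chi_n\le\theta^{2n}\varepsilon_0$.
\end{proof}

In particular $t_n\to\Sigma$. Let $G_1,G_2,\dots$ be independent Gaussian arrays with identity covariances, and realize $\xi$ as
\[
\xi=\sum_{n\ge1}Z_n,\qquad Z_n=G_n(t_n-t_{n-1})^{1/2}.
\]
Let $\cF_n$ be generated by $\omega,G_1,\dots,G_n$. Put $Y_0=\E[\eta\mid\cF_0]$ and $Y_n=\E[\eta\mid\cF_n]-\E[\eta\mid\cF_{n-1}]$ for $n\ge1$. Martingale increments are orthogonal, so
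\begin{equation}\label{shift}
\E\,Y_{n,p}^TY_{n,p}=N_p(t_{n+1}-t_n)_{-p}=\E\,Z_{n+1,-p}^TZ_{n+1,-p}\preceq N_p\sigma^2I.
\end{equation}
The linear map $(G_1,\dots,G_n)\mapsto Z_1+\dots+Z_n$ has norm $\max_p\op{t_{n,p}}^{1/2}$. By Lemma \ref{lem:oracle}, $\E[\eta\mid\cF_n]$ is thus an $L\sigma$-Lipschitz function of $(\omega,G_1,\dots,G_n)$, and $Y_n$ is $2L\sigma$-Lipschitz.

\section{Proof of Theorem \ref{thm:main}}

Part (i) is Lemma \ref{lem:exist}.

\paragraph{Uniqueness ---}
Couple two balanced solutions by Lemma \ref{lem:glue}. We have
\[
z_p-z_p'=\xi_p-\xi_p'+\eta_pc_p-\eta_p'c_p',\qquad
\Phi_{-p}(z)-\Phi_{-p}(z')=\eta_{-p}-\eta'_{-p}+\xi_{-p}c_p-\xi'_{-p}c_p'.
\]
Property (P1) for the concatenated pair gives
\[
\E\norm{z-z'}^2=\E\norm{\Phi(z)-\Phi(z')}^2\le\theta^2\,\E\norm{z-z'}^2,
\]
so $z=z'$ almost surely. The terms $\xi-\xi'$ and $\eta c-\eta'c'$ are orthogonal in $L^2$, so both vanish. Then $\Sigma=\Sigma'$, and $\eta=\eta'$ by (P1). Finally $\eta(c-c')=0$ means $\Sigma_{-p}(c_p-c_p')=0$.

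In the same way $\E\norm\xi^2\le\E\norm z^2=\E\norm{\Phi(z)}^2$. Together with $\norm{\Phi(z)}\le\theta\norm z+\norm{\Phi(0)}$, this proves (ii).

\paragraph{Construction of the Haar matrices ---}
Let $T=\lceil L\log(2+N/k)\rceil$. We define the $O_p$ progressively. At each stage $O_p$ is an isometry from a subspace $E_p\subset\R^{N_p}$ onto $E_{-p}$, with inverse $O_{-p}$. Initially these subspaces are zero.

For $n=0,\dots,T-1$, and for each $p$ in a fixed order, we make the following \emph{query}. Let $\Pi$ and $\Pi'$ be the orthogonal projections on the current $E_p$ and $E_{-p}$. Take a reduced singular value decomposition
\[
(I-\Pi)Y_{n,p}=P\Lambda W^T,
\]
where $\Lambda$ is positive diagonal of size $\varrho\le k$. Set
\begin{equation}\label{query}
X=(I-\Pi')\,G_{n+1,-p}\,W,\qquad P'=X(X^TX)^{-1/2},\qquad O_pP:=P'.
\end{equation}
Then add the columns of $P$ to $E_p$ and those of $P'$ to $E_{-p}$. If $\varrho=0$, nothing is done. After the last query, complete $O_1,\dots,O_m$ by independent uniform isometries $E_j^\perp\to E_{-j}^\perp$.

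We claim that at every stage, given $\omega$ and the Gaussian matrices used so far, the final $O_1,\dots,O_m$ are independent uniform extensions of the current partial isometries. This is true after the last query. Suppose it is true after a given query. The frame $P$ is determined by the past, and $G_{n+1,-p}$ has not been used yet. So $P'$ is a uniform orthonormal frame in $E_{-p}^\perp$, which is the law of $O_pP$ under a uniform extension. Averaging over $G_{n+1,-p}$ shows that the claim holds before the query. By backward induction, $O_1,\dots,O_m$ are independent Haar matrices, independent of $\omega$.

\paragraph{The error of one query ---}
The Gaussian and matrix inequalities used here are recalled in appendix \ref{app:facts}.

\begin{lemma}\label{lem:query}
For $0\le n<T$ and all $p$, we have $\E\norm{O_pY_{n,p}-Z_{n+1,-p}}^2\le C\,Tk^2L^2\sigma^2$.
\end{lemma}
\begin{proof}
Write $Y=Y_{n,p}$, $G=G_{n+1,-p}$ and, in this proof only, $N=N_p$. By \eqref{shift}, $\E\norm Y^2\le Nk\sigma^2$ and the left side is at most $4Nk\sigma^2$. We may therefore assume $N\ge100Tk$.

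Write $|Y|=(Y^TY)^{1/2}$. Put $R=|(I-\Pi)Y|=W\Lambda W^T$ and $\bar R=(\E\,Y^TY)^{1/2}$. By \eqref{shift}, $Z_{n+1,-p}=G\bar R/\sqrt N$. Hence
\begin{equation}\label{three}
O_pY-Z_{n+1,-p}=O_p\Pi Y+\Big(P'-\frac{GW}{\sqrt N}\Big)\Lambda W^T+\frac{G(R-\bar R)}{\sqrt N}.
\end{equation}

\emph{First term.} By induction on the queries, $E_p$ is contained in the span of the columns of the $Y_{i,p}$ with $i<n$ and of the $G_{i,p}$ with $i\le n+1$. For $n=0$ this span is a uniform subspace of dimension $k$, independent of $Y$, and $\E\norm{\Pi Y}^2\le k^2\sigma^2$.

For $n\ge1$, let $\Pi_0$ project on the span of the $Y_{i,p}$ and $G_{i,p}$ with $i<n$. It is $\cF_{n-1}$-measurable and has rank at most $2Tk$. Let $H=[G_{n,p},G_{n+1,p}]$, and let $\Pi_1$ project on the range of $(I-\Pi_0)H$. Then $\norm{\Pi Y}^2\le\norm{\Pi_0Y}^2+\norm{\Pi_1Y}^2$. Given $\cF_{n-1}$, the matrix $\Pi_0Y$ is centered, is $2L\sigma$-Lipschitz in $G_n$, and lies in a space of dimension at most $2Tk^2$. By \eqref{poincare},
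\[
\E\norm{\Pi_0Y}^2\le8Tk^2L^2\sigma^2.
\]

We next bound $H^TY$. By independence, $\E\norm{G_{n+1,p}^TY}^2=k\,\E\norm Y^2\le Nk^2\sigma^2$. By (P2),
\[
\E\,G_{n,p}^TY=\E\,G_{n,p}^T\eta_p=0.
\]
An entry of $G_{n,p}^TY$ is the inner product of a column $g$ of $G_{n,p}$ with a column $u$ of $Y$. Its gradient in $(\omega,G_1,\dots,G_n)$ has norm at most $\norm u+2L\sigma\norm g$. By the Poincar\'e inequality its variance is at most $10NL^2\sigma^2$. Thus $\E\norm{H^TY}^2\le11Nk^2L^2\sigma^2$.

Let $\Omega$ be the event that $\op H\le2\sqrt N$ and that the smallest singular value of $(I-\Pi_0)H$ is at least $\sqrt N/2$. Since $H$ is independent of $\cF_{n-1}$ and $N\ge100Tk$, \eqref{singular} gives $\mathbb P(\Omega^c)\le2e^{-N/18}$. On $\Omega$,
\[
\norm{\Pi_1Y}\le\frac2{\sqrt N}\norm{H^T(I-\Pi_0)Y}\le\frac2{\sqrt N}\norm{H^TY}+4\norm{\Pi_0Y}.
\]
On the complement we use $\E\norm Y^21_{\Omega^c}\le2(\E\norm Y)^2\,\mathbb P(\Omega^c)+2\operatorname{Var}\norm Y\le CkL^2\sigma^2$. Altogether
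\begin{equation}\label{projection}
\E\norm{\Pi Y}^2\le CTk^2L^2\sigma^2.
\end{equation}

\emph{Second term.} Condition on the past of the query, assume $\varrho\ge1$, and let $\nu\le2Tk$ be the dimension of $E_{-p}$. The matrix $X^TX$ in \eqref{query} is Wishart of size $\varrho$ with $N-\nu$ degrees of freedom. Since $\norm{P'-X/\sqrt N}=\norm{I-|X|/\sqrt N}\le\norm{I-X^TX/N}$, we get
\[
\E\Big\lVert P'-\frac{GW}{\sqrt N}\Big\rVert^2\le\E\Big\lVert I-\frac{X^TX}N\Big\rVert^2+\frac{\E\norm{\Pi'GW}^2}N
\le\frac{\varrho\nu^2}{N^2}+\frac{\varrho(\varrho+1)}N+\frac{\varrho\nu}N\le\frac{6\varrho Tk}N.
\]
The law of $P'-GW/\sqrt N$ is invariant under right multiplication by orthogonal matrices, so each of its columns has mean square at most $6Tk/N$. As $\norm\Lambda\le\norm Y$, the second term has mean square at most $6Tk^2\sigma^2$.

\emph{Third term.} Since $G$ is independent of $R$, its mean square is $\E\norm{R-\bar R}^2$. By \eqref{matrixineq}, $\norm{R-|Y|}\le\sqrt2\norm{\Pi Y}$, which is controlled by \eqref{projection}. By \eqref{matrixineq} and \eqref{poincare}, the total variance $\mathcal V=\E\norm{\,|Y|-\E|Y|\,}^2$ is at most $8k^2L^2\sigma^2$. The matrix $\bar R^2-(\E|Y|)^2=\E(|Y|-\E|Y|)^2$ is positive semidefinite with trace $\mathcal V$. The second inequality in \eqref{matrixineq} then gives $\norm{\bar R-\E|Y|\,}^2\le\mathcal V$. Hence $\E\norm{R-\bar R}^2\le CTk^2L^2\sigma^2$.
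\end{proof}

\paragraph{Conclusion ---}
By \eqref{shift}, both $\eta-\sum_{n<T}Y_n$ and $\xi-\sum_{n\le T}Z_n$ have mean square $\varepsilon_T$. We have $\varepsilon_0\le2mNk\sigma^2$ and $\theta^{2T}\le k/N$, so Lemma \ref{lem:geometric} gives $\varepsilon_T\le2mLk^2\sigma^2$. By Lemma \ref{lem:query} and the triangle inequality in $L^2$,
\[
\big(\E\norm{S\eta-\xi}^2\big)^{1/2}\le\sum_{n<T}\big(\E\norm{SY_n-Z_{n+1}}^2\big)^{1/2}+2\sqrt{\varepsilon_T}\le C\sqrt m\,T^{3/2}kL\sigma .
\]
Lemma \ref{lem:oracle} and $T\le CL\log(2+N/k)$ now give \eqref{mainbound}. By (ii), the bound holds for every balanced solution. \qed

\medskip
Theorems \ref{thm:sum} and \ref{thm:poly} follow by writing their problems in the form \eqref{fixedpoint}. This is done in appendix \ref{app:theorems}.

\section{A note on penalties that are not strongly convex}

The constants in our bounds are polynomial in $1/\lambda$, so $\lambda$ may decrease like a small power of $N$. This gives information on problems such as the plain LASSO without any continuation argument. Let $x^*$ be a solution of \eqref{regression}, and let $x^*_\lambda$ be the solution after adding $\frac\lambda2\norm x^2$. Subtracting the two optimality conditions gives
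\[
\norm{F(x^*-x^*_\lambda)}^2\le\lambda\langle x^*_\lambda,x^*-x^*_\lambda\rangle\le\frac\lambda4\norm{x^*}^2.
\]
In the proportional scaling, if $\E\norm{x^*}^2=O(N)$, Theorem \ref{thm:poly} and its proof therefore describe the fitted values $Fx^*$ with a polynomially small relative error. We do not obtain the law of $x^*$ itself at $\lambda=0$. At this level of generality it need not be defined, since the minimizer need not be unique. The same obstruction occurs in Theorem \ref{thm:main} at $\theta=1$, as $\Phi=\mathrm{Id}$ shows.

\appendix

\section{Standard facts}\label{app:facts}

For a standard Gaussian vector $g$, the Poincar\'e inequality states that $\operatorname{Var}h(g)\le\E\norm{\nabla h(g)}^2$. Applied to each coordinate of a $K$-Lipschitz map $h$ with values in a Euclidean space of dimension $D$, it gives
\begin{equation}\label{poincare}
\E\norm{h(g)-\E h(g)}^2\le DK^2.
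\end{equation}
For an $a\times b$ standard Gaussian matrix with $a\ge b$, the extreme singular values satisfy \cite{DS01}
\begin{equation}\label{singular}
\mathbb P(s_{\min}\le\sqrt a-\sqrt b-t)\le e^{-t^2/2},\qquad \mathbb P(s_{\max}\ge\sqrt a+\sqrt b+t)\le e^{-t^2/2}.
\end{equation}
For matrices $X,Y$ of the same size and positive semidefinite matrices $R,R'$, the inequalities of Araki--Yamagami \cite{AY81} and Powers--St{\o}rmer \cite{PS70} read
\begin{equation}\label{matrixineq}
\norm{\,|X|-|Y|\,}\le\sqrt2\,\norm{X-Y},\qquad \norm{R-R'}^2\le\tr|R^2-R'^2|.
\end{equation}
We also use three facts from \cite{BC17}. A maximal $\lambda$-strongly monotone operator has an everywhere defined $\lambda^{-1}$-Lipschitz inverse. If $A$ is monotone and $\beta$-Lipschitz, then $I-\gamma A$ is $(1+\gamma^2\beta^2)^{1/2}$-Lipschitz for $\gamma>0$. If $A$ is moreover the gradient of a convex function, then $I-A/\beta$ is $1$-Lipschitz.

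\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

Fix $\epsilon\in(0,1)$ and put $B=L\dim\cH+L^2\,\E\norm{\Phi(0)}^2$. Consider the compact convex set of pairs $(c,\Sigma)$ with
\[
\op{c_p}\le\theta,\qquad \Sigma_p\succeq0,\qquad \sum_pN_p\tr\Sigma_p\le B.
\]
Given such a pair, let $\xi\sim\cN(\Sigma+\epsilon I)$, define $\eta$ and $z$ by \eqref{state}, and put $v=\Phi(z)$. The array $\zeta_p=\xi_p(I-c_{-p}c_p)$ is Gaussian with invertible covariances $\Gamma_p$, and $z=\zeta+vc$. So $v$ is the Lipschitz function of $(\zeta,\omega)$ that solves $v=\Phi(\zeta+vc)$. Define $b_p$ by $\E\,\zeta_p^Tv_p=N_p\Gamma_pb_p$.

\paragraph{Updating $c$ ---}
At a point of differentiability, perturb row $i$ of $\zeta_p$ in the direction of a row vector $u$. The derivative $\dot v$ satisfies $\norm{\dot v}^2\le\theta^2\norm{\dot\zeta+\dot vc}^2$. Every row other than the perturbed one contributes at least as much to the left side as to the right side. Hence row $i$ of $\dot v_p$ lies in the set
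\[
\{a\in\R^{1\times k}:\ \norm a^2-\theta^2\norm{u+ac_p}^2\le0\},
\]
which is closed and convex because $\theta\op{c_p}<1$. By Gaussian integration by parts, the expectation of this row, averaged over $i$, is $ub_p$. Therefore
\[
\norm{ub_p}\le\theta\,\norm{u(I+b_pc_p)}\qquad\text{for all }u.
\]
If $u(I+b_pc_p)=0$, this forces $ub_p=0$ and then $u=0$. So $\hat c_{-p}=(I+b_pc_p)^{-1}b_p$ is well defined, and $\op{\hat c_{-p}}\le\theta$.

\paragraph{The fixed point ---}
Put $\hat\Sigma_{-p}=\alpha\,\E\,\eta_p^T\eta_p/N_p$, where $\alpha=\min(1,B/\E\norm\eta^2)$. The map $(c,\Sigma)\mapsto(\hat c,\hat\Sigma)$ preserves our set. It is continuous, since $\eta$ is continuous in $(c,\xi,\omega)$ and has linear growth. Take a fixed point, by Brouwer's theorem.

The identity $\hat c=c$ gives $b_p=(I-c_{-p}c_p)^{-1}c_{-p}$, that is, $\zeta_pb_p=\xi_pc_{-p}$. Hence $\eta_p=v_p-\zeta_pb_p$, and $\E\,\xi_p^T\eta_p=0$.

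Put $X=\E\norm\eta^2$ and $X'=\E\norm{\eta c}^2\le X$. By this orthogonality and $\hat\Sigma=\Sigma$,
\[
\E\norm v^2\ge X+\alpha X',\qquad \E\norm z^2=\alpha X+X'+\epsilon\dim\cH\le X+\alpha X'+\dim\cH .
\]
By convexity, $\norm v^2\le(\theta\norm z+\norm{\Phi(0)})^2\le\theta\norm z^2+L\norm{\Phi(0)}^2$. These inequalities give $X+\alpha X'\le B$, so $\alpha=1$.

Thus both identities in \eqref{balanced} hold, with $\xi\sim\cN(\Sigma+\epsilon I)$. Their two sides are continuous in $(c,\Sigma,\epsilon)$ up to $\epsilon=0$. Any limit point of $(c,\Sigma)$ as $\epsilon\to0$ gives a balanced solution. \qed

\section{Proofs of Theorems \ref{thm:sum} and \ref{thm:poly}}\label{app:theorems}

\subsection{Proof of Theorem \ref{thm:sum}}

We use the following remark twice. Suppose that $\zeta=\sum_j\zeta_j$ with independent $\zeta_j\sim\cN(s_j)$, and that $x$ is a function of $(\zeta,\omega)$ with $\E\,\zeta^Tx=NsV$. Then $\E[\zeta_j\mid\zeta,\omega]=\zeta s^+s_j$, where $s^+$ is the pseudo-inverse, and so
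\begin{equation}\label{regress}
\E\,\zeta_j^Tx=Ns_jV.
\end{equation}

\paragraph{Reduction to a contraction ---}
Put $\gamma=\lambda/(m\beta^2)$ and $\epsilon=\gamma\lambda/m=\gamma^2\beta^2\le1$. Let $\theta=(1+\epsilon)^{-1/4}$ and $\kappa=\theta^{-3}$. The map $J=(I+\frac\gamma mA_0)^{-1}$ is $\theta^4$-Lipschitz, and $I-\gamma A_j$ is $\theta^{-2}$-Lipschitz. Therefore
\[
\Phi_j(z)=\kappa J\Big(\frac1m\sum_{i=1}^mz_i\Big),\qquad \Phi_{-j}(z)=(I-\gamma A_j)(z_{-j}/\kappa)\qquad(1\le j\le m)
\]
defines a $\theta$-Lipschitz map. At the fixed point \eqref{fixedpoint}, the matrix $x^*=J(\frac1m\sum_iz_i^*)$ satisfies
\[
z^*_{-j}=\kappa O_jx^*,\qquad z_j^*=x^*-\gamma O_j^TA_j(O_jx^*),
\]
so it is the solution of \eqref{inclusion}. Take the solution given by Theorem \ref{thm:main}(i), and set $x=J(\frac1m\sum_iz_i)$ and $x_j=z_{-j}/\kappa$.

We have $1-\theta\ge\epsilon/8$ and $\gamma\le1/\lambda$. Also $\norm{J(0)}\le2\norm{A_0^{-1}(0)}$, since $J$ fixes $A_0^{-1}(0)$. By Theorem \ref{thm:main}(ii), $\sigma^2$ is at most $\rho^2$ times a polynomial in $m$ and $\beta/\lambda$. So \eqref{sumbound} follows from \eqref{mainbound}.

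\paragraph{Existence ---}
We check that $x,x_1,\dots,x_m$ come from a solution of \eqref{sumeq}. The matrix $K_j=I-c_{-j}c_j$ is invertible. Put
\[
r_j=\frac{I-\kappa c_j}\gamma,\qquad \zeta_j=\frac{\xi_jK_j}\gamma,\qquad e_j=-\frac{\eta_{-j}K_j}\gamma,\qquad V_j=\frac\gamma\kappa K_j^{-1}c_{-j},
\]
and let $s_j$ be the covariance of $\zeta_j$. The components $j$ and $-j$ of \eqref{state} become
\begin{align*}
x&=\eta_j/\kappa+\zeta_jV_j,& z_j&=x-\gamma(xr_j-\zeta_j),\\
x_j&=\xi_{-j}/\kappa-e_jV_j,& A_j(x_j)&=x_jr_j+e_j.
\end{align*}
By the definition of $J$, this gives $\zeta=\sum_j\zeta_j\in A_0(x)+xr$. Since $\kappa\op{c_j}\le\theta^{-2}\le1+\epsilon/2$, we have $r+r^T\succeq-\lambda I$. Thus $x=(A_0+r)^{-1}(\zeta)$.

Define $V=s^+\E\,\zeta^Tx/N$ and $Q=\E\,x^Tx/N$, so that the second line of \eqref{sumeq} holds. By \eqref{balanced} and (P1),
\[
\E\,\xi_{-j}^Te_j=0,\qquad \E\,e_j^Te_j=Ns_j,\qquad \E\,x_j^Tx_j=NQ,\qquad \E\,\zeta_j^Tx=Ns_jV_j.
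\]
Comparing with \eqref{regress} gives $s_jV_j=s_jV$, and hence $e_jV_j=e_jV$ almost surely. The component $-j$ of \eqref{state} involves only $\xi_{-j}$, $\eta_{-j}$ and $\omega$, so $x_j$ is a Lipschitz function of $(\xi_{-j},\omega)$. It is therefore a witness for $(r_j,s_j)\in\cR_{A_j}(V,Q)$.

\paragraph{Uniqueness ---}
Take any solution of \eqref{sumeq}. Write $\zeta=\sum_j\zeta_j$ as above, and let $e_j=A_j(x_j)-x_jr_j$. Define
\[
\xi_j=\zeta_j,\qquad \eta_j=x-\zeta_jV,\qquad \xi_{-j}=x_j+e_jV,\qquad \eta_{-j}=-e_j.
\]
This pair is balanced by \eqref{Rdef} and \eqref{regress}. Put $u_j=xr_j-\zeta_j$, so that $-\sum_ju_j\in A_0(x)$. The pair $(x,u_j)$ is obtained from $[\xi_j,\eta_j]$ by the same linear combination as $(x_j,A_j(x_j))$ from $[\eta_{-j},\xi_{-j}]$.

Couple two solutions by Lemma \ref{lem:glue}, and let $\delta$ denote differences. Strong monotonicity of $A_0$, property (P1) and monotonicity of the $A_j$ give in turn
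\[
\lambda\,\E\norm{\delta x}^2\le-\sum_j\E\langle\delta x,\delta u_j\rangle=-\sum_j\E\langle\delta x_j,\delta A_j(x_j)\rangle\le0.
\]
So $\delta x=0$, and $\E\norm{\delta x_j}^2=\E\norm{\delta x}^2=0$ by (P1). \qed

\subsection{Proof of Theorem \ref{thm:poly}}

In \eqref{passes} we have $u_l-a_l=D_l^TU_{l+1}^T(u_{l+1}-a_{l+1})$ for $l<d$. Hence $x_0+u_0=x+\beta^{-1}F^T\nabla\cL(y-Fx)$, and \eqref{passes} characterizes $x^*$.

\paragraph{A weighted contraction ---}
Regard the $u_l$ as functions of $(a_0,\dots,a_d,b_1,\dots,b_d)$ and define
\[
\Psi(a,b)=\big(\prox_{f/\beta}(x_0+u_0)-x_0,\ D_0a_0,\dots,D_{d-1}a_{d-1},\ u_1,\dots,u_d\big).
\]
Then \eqref{passes} reads $(a,b)=\mathrm{diag}(I,U_1,\dots,U_d,U_1^T,\dots,U_d^T)\,\Psi(a,b)$. Choose $\theta$ with $\theta^{2d+1}=(1+\lambda/\beta)^{-1}$, which is a Lipschitz constant for $\prox_{f/\beta}$. Use the norm
\[
\norm{(a,b)}_\theta^2=\sum_{l=0}^d\theta^{2l}\norm{a_l}^2+\sum_{l=1}^d\theta^{2(2d+1-l)}\norm{b_l}^2 .
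\]
We have $\norm{\delta u_d}\le\norm{\delta a_d}$. For $l<d$, let $D_l'=(I-D_l^TD_l)^{1/2}$. The matrix $[D_l',D_l^T]$ has orthonormal rows and maps $(D_l'a_l,b_{l+1})$ to $u_l$. Therefore
\[
\norm{\delta u_l}^2\le\norm{D_l'\,\delta a_l}^2+\norm{\delta b_{l+1}}^2 .
\]
Since $\norm{D_l\,\delta a_l}^2+\norm{D_l'\,\delta a_l}^2=\norm{\delta a_l}^2$ and $2d+1-l\ge l+1$, we obtain
\begin{equation}\label{weighted}
\norm{\delta\Psi}_\theta^2\le\sum_{l=0}^{d-1}\theta^{2l+2}\norm{D_l\,\delta a_l}^2+\sum_{l=0}^d\theta^{2(2d+1-l)}\norm{\delta u_l}^2\le\theta^2\norm{\delta(a,b)}_\theta^2 .
\end{equation}

\paragraph{Removing the identity blocks ---}
Multiply each variable by its weight, which lies in $[\frac12,1]$. Collect the coordinates produced by Haar blocks in $z\in\cH$, and the others, including $a_0$, in $z^\circ$. Padded columns are ignored as inputs and set to zero as outputs. Then $\Psi=(\Psi^\cH,\Psi^\circ)$ is a Euclidean $\theta$-contraction, and it is $\sqrt{\Delta_0}$-Lipschitz in $\omega$.

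Let $z^\circ(z)$ solve $z^\circ=\Psi^\circ(z,z^\circ)$, and put $\Phi(z)=\Psi^\cH(z,z^\circ(z))$. We have
\[
\norm{\delta\Phi}^2+\norm{\delta z^\circ}^2\le\theta^2\big(\norm{\delta z}^2+\norm{\delta z^\circ}^2\big),
\]
so $\Phi$ is $\theta$-Lipschitz and $z^\circ$ is $L$-Lipschitz in $z$. Likewise $\Phi$ is $L\sqrt{\Delta_0}$-Lipschitz in $\omega$, and
\[
\norm{\Phi(0)}\le L\norm{\Psi(0)}\le L\big(2\norm{x_0-\argmin f}+\beta^{-1}\norm{\nabla\cL(w)}\big).
\]
System \eqref{passes} is now \eqref{fixedpoint}, and the Gaussian system is \eqref{state}.

Undoing the weights multiplies $v_p$, $\eta_p$, $z_{-p}$ and $\xi_{-p}$ on the right by one diagonal matrix $\Lambda_p$, and replaces $c_p$ by $\Lambda_p^{-1}c_p\Lambda_{-p}$. This preserves \eqref{balanced} and the form of \eqref{substitution}. Since $L\le Cd\beta/\lambda$ and $x-x_0$ is a component of $z^\circ$, existence, uniqueness and the bound follow from Theorem \ref{thm:main}.

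\paragraph{The square loss ---}
In the weighted variables, the substitution reads $z=\xi(I-\bar cc)+vc$ with $\op{c_p}\le\theta$. Fix $a_0$ and omit the last equation of \eqref{passes}. The remaining equations are linear and contractive. They give $u_0=\mathcal Ma_0+h/\beta$, where $\mathcal M$ is a deterministic linear map and $h$ is linear in $(\xi,\omega)$.

Now vary $a_0$ with $(\xi,\omega)$ fixed. The increments of the other variables have total norm at most that of the corresponding components of $\delta\Psi$. The second inequality in \eqref{weighted} then gives $\theta^{2d+1}\norm{\delta u_0}\le\theta\norm{\delta a_0}$. Thus $\op{\mathcal M}<1+\lambda/\beta$, and the last equation of \eqref{passes} is \eqref{fixeddesign} with $K=\beta(I-\mathcal M)$. \qed

\section{Computations for the examples}\label{app:examples}

\paragraph{The transform $\mathcal G_A$ ---}
With $r=1/V-a$ we have $e=\sqrt\tau g-x/V$, so $x+eV=V\sqrt\tau g$. The definition of $(V,Q)$ gives $\E\langle g,e\rangle=0$ and $\E\norm e^2=N(Q/V^2-\tau)$.

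\paragraph{Linear operators ---}
Let $\xi$ have variance $\tau=Q-V^2s$. The first equation in \eqref{Rdef} gives $x=W(\xi+Vb)$ and $e=(\xi-x)/V$. Then $\E\langle\xi,e\rangle=\tau(N-\tr W)/V=0$. The condition $\E\norm x^2=NQ$ reads $Q=\tau\mu+V^2\E\norm{Wb}^2/N$, which is \eqref{linear}. It implies $\E\norm e^2=N(Q-\tau)/V^2=Ns$.

For symmetric $C$, differentiating $\tr W=N$ in $V$ gives $\cR_C'(-V)=(1-1/\mu)/V^2$. If $b$ has covariance $\Delta_0C$, then
\[
\frac1N\E\norm{Wb}^2=\frac{\Delta_0}N\tr(CW^2)=\Delta_0\Big(r\mu+\frac{1-\mu}V\Big).
\]
Substituting in \eqref{linear} yields \eqref{gak}.

\paragraph{Concatenated orthogonal matrices ---}
Let $\nu=y-Fx^*$, and let $f_j^*$ be the convex conjugate of $f_j$. The $j$-th block of $x^*$ is $\nabla f_j^*(O_j\nu)$, a Lipschitz function of $O_j\nu$. So $\nu$ solves \eqref{inclusion} with $A_0(\nu)=\nu-w$ and $A_j=\nabla f_j^*-x_{0,j}$.

Take a solution of \eqref{sumeq}. If $s>0$ then $V=1/(1+r)$. If $s=0$, the value of $V$ is irrelevant and we choose this one. Then $Q=V^2(\Delta_0+s)$. The Gaussian vector attached to $A_j$ is $\xi=V\sqrt{\tau_j}g$, with $\tau_j=\Delta_0+\sum_{i\ne j}s_i>0$. For two independent copies of $\xi$, monotonicity of $A_j$ gives
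\[
0\le r_j\E\norm{\delta x_j}^2-V\,\E\norm{\delta e_j}^2,\qquad\text{while}\qquad \E\norm{\delta x_j}^2\ge\E\norm{\delta\xi}^2>0.
\]
Hence $r_j\ge0$, and $\gamma_j=1/V-r_j=1+\sum_{i\ne j}r_i$ is positive.

The witness solves $\gamma_jx_j+A_j(x_j)=\sqrt{\tau_j}g$. This means that $\hat x_j=\nabla f_j^*(x_j)$ equals $\prox_{\gamma_jf_j}(x_{0,j}+\sqrt{\tau_j}g)$, and
\[
e_j=\Big(1+\frac{r_j}{\gamma_j}\Big)(\hat x_j-x_{0,j})-\frac{r_j}{\gamma_j}\sqrt{\tau_j}\,g .
\]
The conditions \eqref{Rdef} become $r_j=\gamma_j\alpha_j/(1-\alpha_j)$ and $s_j=(\mathcal E_j-\alpha_j^2\tau_j)/(1-\alpha_j)^2$, which gives \eqref{concat}. Conversely, these formulas turn any positive solution of \eqref{concat} into a solution of \eqref{sumeq}.

\end{document}
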